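# The Number of Coordinate-Wise Optimal Points in Cardinality Constrained Binary Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many points can pass the coordinate-wise optimality (CWO) test of Beck and Hallak when a quadratic function is minimized over binary vectors of length $n$ with at most $s$ ones. We prove that the largest possible proportion of strict CWO points is $(1+o(1))\sqrt{6/(\pi n\bar s(n-\bar s))}$, where $\bar s=\min\{s,\lfloor n/2\rfloor\}$, as $s\to\infty$ and uniformly in $n$. This extends the asymptotic solution of the Erdős–Moser problem, with its sharp constant, from the solutions of a linear equation to the local minima of an arbitrary quadratic. The main step shows that a near-extremal family of local minima lies almost entirely in one thin slab. We also determine the order of the number of local minima for any fixed number of simultaneous swaps.

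## 1 Introduction

Necessary optimality conditions in sparse optimization are often compared by counting the points that satisfy them [1, 2, 15]. Beck and Hallak [2] established a hierarchy of such conditions for a group-sparse model that includes binary variables. Their strongest condition, *coordinate-wise optimality* (CWO), requires that no insertion, deletion or swap of an index improves the objective. On random binary quadratic instances with $n=20$ and $s=5$, they found about 11 CWO points on average among some 21,700 candidates [2, Table 2]. We ask how large this count can be.

The closest earlier result is Spink's proof [12] of a conjecture of Holzman: a quadratic on $\{0,1\}^n$ has at most $\binom n{\lfloor n/2\rfloor}$ strict local minima with respect to single flips. Hastings [8] gave related bounds for MAX-2-SAT, and constructions for larger neighborhoods. For the proportion of strict CWO points, Spink's theorem yields $O(s^{-1/2})$. The elementary packing bound, which holds for every objective, yields $O(1/n)$. We know of no better published bound for general quadratics.

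Much more is known about the zeros of the special objective $(\mathbf a^T\mathbf x-\tau)^2$. They are strict CWO points whenever the $a_i$ are distinct and nonzero, and counting them is the Erdős–Moser problem. Sárközy and Szemerédi [11] found the order $2^n/n^{3/2}$, Halász [6] treated stronger distinctness assumptions, and Stanley [13] obtained the exact maximum from the hard Lefschetz theorem. These arguments start from a given linear function. The local minima of a general quadratic need not satisfy a common linear equation, or even share an objective value.

We show that the special objective is nevertheless asymptotically the worst one. Let $N(n,s)$ be the largest number of strict CWO points of a quadratic, and let $\bar s=\min\{s,\lfloor n/2\rfloor\}$. Then, as $s\to\infty$ and uniformly in $n>s$,

$$
N(n,s)=(1+o(1))\sqrt{\frac{6}{\pi n\bar s(n-\bar s)}}\ \sum_{k=0}^s\binom nk . \tag{1.1}
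$$

In particular, $N(n,n-1)\sim\sqrt{24/\pi}\,2^n/n^{3/2}$. The proof recovers a linear function from the local minima themselves. We do not determine the constant for bounded $s$, and we do not know whether Stanley's bound holds exactly for all quadratics.

**Paper layout.** Section 1.1 formulates the problem, and Section 2 collects the known results that we use. Section 3 finds the order of magnitude for any fixed number of swaps. Section 4 proves the structure theorem, from which Section 5 derives (1.1). Section 6 gives two examples showing that both the quadratic objective and the full CWO test are needed.

**Notation.** We write $[n]=\{1,\dots,n\}$ and identify a binary vector with its support. The set $S-u+v$ is obtained from $S$ by replacing $u$ with $v$. For $\varphi:[n]\to\mathbb R$ we put $\varphi(S)=\sum_{u\in S}\varphi(u)$, and call $|\varphi(u)-\varphi(v)|$ the *$\varphi$-gap* of the pair $\{u,v\}$. A *matching* is a family of disjoint pairs. The standard normal distribution function is $\Phi$, and

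$$
\psi(u)=u-\frac{n+1}2,\qquad \sigma^2=\sigma(n,k)^2=\frac{k(n-k)(n+1)}{12}.
$$

### 1.1 Problem Formulation

For $1\le s<n$ and a real polynomial $f$ of degree at most two, consider

$$
\min\Big\{f(\mathbf x):\ \mathbf x\in\{0,1\}^n,\ \sum_{i=1}^n x_i\le s\Big\}. \tag{P}
$$

This is [2, Example 1.4] with a quadratic objective. A penalty $\lambda\|\mathbf x\|_0$ is linear on binary vectors and can be absorbed in $f$. Up to a constant,

$$
f(S)=\sum_{u\in S}b_u+\sum_{\{u,v\}\subseteq S}q_{uv}.
$$

**Definition 1.1** (strict CWO point). A feasible set $S$ is a *strict CWO point* if $f(S)<f(S')$ for every feasible $S'$ obtained from $S$ by one insertion, deletion or swap.

Strictness excludes trivial examples such as constant objectives. A small perturbation of the $b_u$ removes all ties and preserves strict CWO points. Hence $N(n,s)$ is also the largest number of CWO points in an instance without ties.

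**Definition 1.2** ($r$-minimum). A $k$-set $S$ is an *$r$-minimum* if $f(S)<f(S')$ for every $k$-set $S'$ with $1\le|S\setminus S'|\le r$. The largest number of $r$-minima of size $k$ that a quadratic can have is denoted by $N_r(n,k)$.

Complementation gives $N_r(n,k)=N_r(n,n-k)$.

**Standing notation and assumptions**

- Unless stated otherwise, $1\le k\le n/2$ and $p=k/n$.
- $\mathbb P$ is the uniform law on the $k$-subsets of $[n]$.
- $M$ is the family of minima under discussion, $\mu=\mathbb P(M)$, and $\mathbb P_M$ is the uniform law on $M$.
- Limits are taken as $k\to\infty$, uniformly in $n$ and $f$. An event holds *whp* if its probability is $1-o(1)$. A quantity is *negligible* if it is $O(k^{-A})$ for every $A$.

## 2 Mathematical Preliminaries

### 2.1 Counting and Anticoncentration Results

**Lemma 2.1** (Spink [12, Theorem 1]). *A quadratic on $\{0,1\}^m$ has at most $\binom m{\lfloor m/2\rfloor}\sim 2^m\sqrt{2/(\pi m)}$ strict local minima with respect to single flips.*

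**Lemma 2.2** (Erdős [4]). *Let $\varepsilon_i$ be independent uniform signs, and suppose that at least $m\ge1$ of the reals $g_i$ satisfy $|g_i|\ge g>0$. Then $\frac12\sum_i g_i\varepsilon_i$ lies in a given interval of length $H$ with probability at most $(1+H/g)/\sqrt m$.*

Let $W(n,k)$ be the largest number of $k$-subsets of $[n]$ with a common sum.

**Lemma 2.3** (Stanley [13], Takács [14]).

*(a) If all $\varphi$-gaps are at least $g>0$, then at most $(1+H/g)W(n,k)$ of the $k$-sets have $\varphi(S)$ in a given interval of length $H$.*

*(b) If $n\to\infty$ and $k/n$ stays away from $0$ and $1$, then $W(n,k)\sim\binom nk/(\sqrt{2\pi}\sigma)$.*

Stanley's theorem states that $W(n,k)$ is the largest size of an antichain when increasing $k$-tuples are ordered componentwise. Part (a) follows because the sets with $\varphi(S)$ in a half-open interval of length $g$ form an antichain.

**Lemma 2.4** (Mann and Whitney [9]). *Under $\mathbb P$, the variable $\psi(S)/\sigma$ has mean $0$ and variance $1$. It converges in law to a standard normal as $\min\{k,n-k\}\to\infty$. Consequently, $\mathbb E\max\{\psi(S),0\}\sim\sigma/\sqrt{2\pi}$.*

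The *product law* includes each element independently with probability $p$. It gives each of the sizes $k$ and $k-1$ probability $\Omega(k^{-1/2})$. Negligible events for the product law are therefore negligible for uniform sets of either size. We use Chernoff bounds in this way.

### 2.2 Packing and Cubes

Two distinct $r$-minima cannot be within $r$ swaps of each other. Thus

$$
\text{every }(k-r)\text{-set lies in at most one }r\text{-minimum of size }k. \tag{2.1}
$$

Double counting gives $\mu\le1/\binom{n-k+r}r$. For $r=1$, complementation then gives $\mu\le2/n$ for all $1\le k\le n-1$.

A set $S$ *splits* a pair if it contains exactly one of its elements. Given a matching $\Pi$, the *$\Pi$-cube* of $S$ consists of all sets obtained from $S$ by swaps within split pairs of $\Pi$. These cubes partition the $k$-sets. On each cube $f$ is a quadratic, and every $1$-minimum is a strict local minimum with respect to single flips. Under $\mathbb P$, conditionally on the cube,

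$$
\varphi(S)=c+\tfrac12\sum_e g_e\varepsilon_e . \tag{2.2}
$$

Here $c$ is the mean of $\varphi$ on the cube, $e$ runs over the split pairs, $g_e$ is the $\varphi$-gap of $e$, and the $\varepsilon_e$ are independent uniform signs.

## 3 The Order of Magnitude

For every fixed radius, quadratics fall short of the packing bound by a factor of order $\sqrt k$. The second moment computation below is borrowed from work on polynomial threshold functions; see [7].

**Theorem 3.1** (number of $r$-minima). *For fixed $r\ge1$ and all $r\le k\le n/2$,*

$$
N_r(n,k)=\Theta_r\left(\frac1{n^r\sqrt k}\binom nk\right).
$$

*Proof.* By [3], there are integers $1\le a_1,\dots,a_n\le(2n)^r$ such that distinct multisets of $r$ indices have distinct sums. Every $k$-set with $a(S)=\tau$ is then an $r$-minimum of $(a(S)-\tau)^2$. The variance of $a(S)$ is at most $k(2n)^{2r}$. By Chebyshev's inequality, some $\tau$ has probability $\Omega(n^{-r}k^{-1/2})$, which proves the lower bound.

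For the upper bound, let $M$ be the family of $r$-minima of a quadratic. By (2.1) we may assume that $k$ is large. Put $m=\lfloor k/2\rfloor$ and $\eta=1/(32r)$. A *configuration* is a $k$-set $S'$ together with a sequence of $m$ disjoint pairs $(u_i,v_i)$, where $u_i\in S'$ and $v_i\notin S'$. Define

$$
h_i=f(S'-u_i+v_i)-f(S'),\qquad \beta_{ij}=q_{v_iv_j}-q_{v_iu_j}-q_{u_iv_j}+q_{u_iu_j}.
$$

Let $t_i$ be the $\lceil\eta m\rceil$th largest of the numbers $|\beta_{ij}|$, $j\in[m]\setminus\{i\}$. Consider the events

$$
E_1=\{h_i>0\text{ for at least }3m/4\text{ indices}\},\qquad E_2=\{|h_i|<rt_i\text{ for at least }m/8\text{ indices}\}.
$$

*Uniform configurations.* Condition on the cube spanned by the pairs, which fixes every $t_i$. On this cube $h_i=\varepsilon_iA_i(\varepsilon)$, where $A_i$ is affine in the other signs, with coefficients $\pm\beta_{ij}/2$. Lemma 2.2 and Markov's inequality show that $E_2$ has probability $O(m^{-1/2})$. Indices with $t_i=0$ contribute nothing to $E_2$.

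Let $\chi_i=\operatorname{sgn}A_i$, and let $\partial_j$ denote half the difference between the values at $\varepsilon_j=1$ and $\varepsilon_j=-1$. Since $\chi_i$ is monotone in each variable, suitable fixed signs give $\sum_j\mathbb E|\partial_j\chi_i|=\mathbb E[\chi_i\sum_j\pm\varepsilon_j]\le\sqrt m$. Hence

$$
\mathbb E\Big(\sum_i\varepsilon_i\chi_i\Big)^2\le m+\sum_{i\ne j}\mathbb E[\partial_j\chi_i\,\partial_i\chi_j]\le m+m^{3/2}.
$$

On $E_1$ we have $\sum_i\varepsilon_i\chi_i\ge m/2$. So $E_1$ also has probability $O(m^{-1/2})$.

*Configurations near $M$.* Draw $S$ from $\mathbb P_M$ and a uniform sequence of $m+r$ disjoint pairs with $u_i\in S$ and $v_i\notin S$. Perform the last $r$ swaps to obtain $S'$, and keep the first $m$ pairs.

By (2.1), the resulting configuration and $v_{m+1},\dots,v_{m+r}$ determine $S$. Each configuration therefore arises from at most $r!k^r$ outcomes. Its probability exceeds the uniform probability by a factor of at most

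$$
\frac{r!\,k^r}{\mu\,(k-m-r)^r(n-k-m-r)^r}=O\Big(\frac1{\mu n^r}\Big). \tag{3.1}
$$

Call $i\le m$ *bad* if $|\beta_{ij}|>t_i$ for some $j>m$. The pairs other than the $i$th are exchangeable, so $i$ is bad with probability at most $r(\eta m+r)/m\le1/16$. With probability at least $1/2$, fewer than $m/8$ indices are bad. Moreover,

$$
h_i=\big[f(S-u_i+v_i)-f(S)\big]+\sum_{j>m}\beta_{ij},
$$

and the bracket is positive. An index that is not bad thus satisfies $h_i>0$ or $|h_i|<rt_i$. It follows that $E_1\cup E_2$ has probability at least $1/2$. Comparing the two laws through (3.1) gives $\mu n^r=O(k^{-1/2})$. □

## 4 The Structure of Large Families of Local Minima

Throughout this section, $M$ is the family of $1$-minima of size $k$ of a quadratic, and

$$
\mu\ge\frac1{n\sqrt k}. \tag{4.1}
$$

We put $\ell=\lceil\log k\rceil$. The notation $\tilde O$ hides a fixed power of $\ell$.

### 4.1 Consequences of Packing

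**Lemma 4.1** (equidistribution and spreading). *The following hold uniformly in $J\subseteq[n]$.*

*(a) If $y\ge\max\{p|J|,\ell^4\}$, then $\big||S\cap J|-p|J|\big|\le y/\ell$ except with negligible $\mathbb P_M$-probability.*

*(b) Let $p|J|\ge\ell^4$, and let $E$ be a family of $k$-sets. Suppose that whp under $\mathbb P_M$, all sets $S-u+v$ with $u\in S\cap J$ and $v\in J\setminus S$ belong to $E$. Then $\mathbb P(E)\ge\mu|J|/4$ for large $k$.*

*Proof.* (a) Delete a uniform element from $S$. By (2.1) and (4.1), the resulting set has density at most $1/(\mu(n-k+1))\le2\sqrt k$ with respect to a uniform $(k-1)$-set. For the product law, a deviation of $y/\ell-1$ has probability $e^{-\Omega(\ell^2)}$, which is negligible.

(b) By (a), whp $S\cap J\ne\emptyset$ and $|J\setminus S|\ge|J|/3$. For each $S\in M$ with these properties and the assumed one, send weight $1/|S\cap J|$ to each of the sets $S-u+v$. The total weight is at least $|M||J|/4$.

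For a receiving set $S'$, the element $v\in S'\cap J$ determines $S$ by (2.1), and $|S'\cap J|=|S\cap J|$. So $S'$ receives weight at most $1$. □

### 4.2 Extracting a Linear Function

The next lemma is the only place in this section where the degree of $f$ is used. The telescoping of relative entropies in its proof is the conditioning device used, for example, in [10].

**Lemma 4.2** (slab lemma). *Let $I\subseteq[n]$ satisfy $p|I|\ge\ell^7$. For large $k$ there are $\varphi:[n]\to\mathbb R$ and $\tau\in\mathbb R$ such that*

*(a) $|\varphi(S)-\tau|\le\ell^3$ whp under $\mathbb P_M$;*

*(b) $|\varphi(u)|\le1$ for all but at most $|I|/\ell^3$ elements of $I$;*

*(c) $I$ contains a matching of at least $|I|/\ell^4$ pairs whose $\varphi$-gaps are at least $1$.*

*Proof.* **Candidates.** Let $e=(c,d)$ be an ordered pair of distinct elements of $I$. Let $m_e$ be a median of $q_{cu}-q_{du}$ over $u\in I\setminus\{c,d\}$. Set

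$$
\varphi_e(u)=q_{cu}-q_{du}-m_e\quad(u\ne c,d),\qquad\varphi_e(c)=\varphi_e(d)=0,
$$

and $\tau_e=b_d-b_c-(k-1)m_e$. Every $(k-1)$-set $A$ avoiding $c$ and $d$ satisfies $f(A+c)-f(A+d)=\varphi_e(A)-\tau_e$. Hence, for $S\in M$,

$$
c\in S,\ d\notin S\ \Rightarrow\ \varphi_e(S)<\tau_e,\qquad c\notin S,\ d\in S\ \Rightarrow\ \varphi_e(S)>\tau_e. \tag{4.2}
$$

Let $t_e$ be the $\lceil|I|/\ell^3\rceil$th largest value of $|\varphi_e|$ on $I$, and let $B_e=\{u\in I:|\varphi_e(u)|>t_e\}$. Then $|B_e|\le|I|/\ell^3$.

If $t_e>0$, the function $\varphi_e/t_e$ satisfies (b). It also satisfies (c): at least $|I|/(2\ell^3)$ of its values on $I$ have modulus at least $1$ and a common sign, and these can be matched to values that are zero or of the opposite sign. With $K=\ell^2$, it therefore suffices to find $e$ for which, whp,

$$
|\varphi_e(S)-\tau_e|<2Kt_e. \tag{4.3}
$$

Note that (4.3) forces $t_e>0$.

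**Deleting a few elements.** Call a $k$-set *typical* if $\big||S\cap I|-p|I|\big|\le p|I|/\ell$. By Lemma 4.1(a), we may draw $S$ uniformly from the typical members of $M$. Let $X_1,\dots,X_K$ be a uniform sequence of distinct elements of $S\cap I$, and put $R_j=S\setminus\{X_1,\dots,X_j\}$.

The *reference experiment* is the same, except that $S$ is uniform among all typical $k$-sets. Let $\Delta_j\ge0$ be the relative entropy of the law of $R_j$ with respect to its reference law.

A possible value of $R_1$ has one extension in $M$, by (2.1), and at least $|I|/3$ typical extensions by an element of $I$. Its likelihood ratio is therefore $O(1/(\mu|I|))=O(k^{3/2})$, and so $\Delta_1=O(\ell)$. By telescoping, some $1\le j\le K-2$ satisfies

$$
\Delta_j-\Delta_{j+2}=O(\ell/K)=o(1).
$$

Fix this $j$, and put $R=R_{j+2}$, $Z_1=X_{j+1}$ and $Z_2=X_{j+2}$.

In both experiments, $(Z_1,Z_2)$ given $R_j$ is a uniform ordered pair in $R_j\cap I$. In the reference experiment, $(Z_1,Z_2)$ given $R$ is a uniform ordered pair in $I\setminus R$. By the chain rule, $\Delta_j-\Delta_{j+2}$ is the expected relative entropy of the actual law of $(Z_1,Z_2)$ given $R$ with respect to this uniform law.

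Draw also a uniform ordered pair $(Z_3,Z_4)$ in $I\setminus S$. By Pinsker's inequality and $K=o(|I|)$, the law of $(R,Z_1,\dots,Z_4)$ is within $o(1)$ in total variation of the law of $R$ followed by four uniform distinct elements of $I\setminus R$. Consider the four pairs

$$
e^1=(Z_1,Z_2),\quad e^2=(Z_1,Z_3),\quad e^3=(Z_3,Z_1),\quad e^4=(Z_3,Z_4).
$$

We conclude that

$$
\text{a property of }(R,e)\text{ that holds whp for one }e^i\text{ holds whp for all four.} \tag{4.4}
$$

**The deleted elements have little effect.** For each fixed $e$, Lemma 4.1(a) gives $|S\cap B_e|\le2p|I|/\ell^3$ except with negligible probability. Given $S$, the pair $e^4$ takes each value with probability $O(|I|^{-2})$. Thus $|R\cap B_e|\le2p|I|/\ell^3$ whp for $e=e^4$, and by (4.4) for every $e=e^i$. In that event $|S\cap B_e|\le3p|I|/\ell^3$.

Given $(S,e)$, each deleted element outside $e$ is uniform in $(S\cap I)\setminus e$. The probability that one of them lies in $B_e$ is therefore $O(K/\ell^3)+o(1)=o(1)$. Since $\varphi_e$ vanishes on $e$, for each $e=e^i$ we have whp

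$$
|\varphi_e(S)-\varphi_e(R)|\le Kt_e. \tag{4.5}
$$

**Conclusion.** By (4.2) and (4.5), whp $\varphi_e(R)<\tau_e+Kt_e$ for $e=e^2$, and $\varphi_e(R)>\tau_e-Kt_e$ for $e=e^3$. By (4.4), both inequalities hold whp for all four pairs. Using (4.5) again, so does (4.3).

Finally, let $e$ be a uniform ordered pair in $I$, independent of $S$. Given $S$, its law is a mixture of the laws of $e^1,\dots,e^4$. The probability that (4.3) fails is thus at most the sum of the four failure probabilities, which is $o(1)$. Some fixed $e$ does at least as well. □

### 4.3 Thinning the Slab

For $I=[n]$, the slab of Lemma 4.2 is wider than the effect of a typical swap. We will obtain a much thinner one by applying the lemma to a decreasing sequence of sets. The following estimate allows us to compare the resulting functions.

**Lemma 4.3** (anticoncentration on several scales). *Fix $d\ge0$ and $0<\delta<1/2$, and put $D=k^\delta$. For $0\le j\le d$, let $\Pi_j$ be a matching, let $\varphi_j:[n]\to\mathbb R$, and let $w_j\ge g_j>0$. Suppose that*

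- *$|\Pi_0|\ge n/\ell^4$, and $|\Pi_j|\ge\ell D^2/p$ for $j\ge1$;*
- *the $\varphi_j$-gaps in $\Pi_j$ are at least $g_j$;*
- *the $\varphi_i$-gaps in $\Pi_j$ are at most $w_i/D$ whenever $i<j$.*

*Then, for all $\tau_0,\dots,\tau_d$,*

$$
\mathbb P\big(|\varphi_j(S)-\tau_j|\le w_j\text{ for all }j\big)=\tilde O\Big(k^{-1/2}D^{-d}\prod_{j=0}^d\frac{w_j}{g_j}\Big).
$$

*Proof.* Greedily retain $\lceil D^2/p\rceil$ pairs of each $\Pi_j$, $j\ge1$, so that all retained pairs are disjoint. Remove from $\Pi_0$ the $O(D^2/p)=o(n/\ell^4)$ pairs that meet them.

Under the product law, a pair is split with probability between $p$ and $2p$. So, except with negligible probability, $S$ splits at least $k/(4\ell^4)$ pairs of $\Pi_0$, and between $D^2/2$ and $6D^2$ pairs of each other $\Pi_j$. Condition on such a cube of the union of the matchings.

By (2.2), $\varphi_i(S)=c_i+\sum_jY_{ij}$, where $Y_{ij}$ involves only the signs of $\Pi_j$. By Hoeffding's inequality, $|Y_{ij}|\le\ell w_i$ for all $i<j$, except with negligible probability. Outside this exception, the event in the lemma implies

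$$
\Big|c_i+\sum_{j\le i}Y_{ij}-\tau_i\Big|\le(1+d\ell)w_i,\qquad i=0,\dots,d.
$$

Reveal the signs of $\Pi_0,\dots,\Pi_d$ in this order. By Lemma 2.2, the $i$th inequality has conditional probability $\tilde O(k^{-1/2}w_0/g_0)$ for $i=0$, and $\tilde O(D^{-1}w_i/g_i)$ for $i\ge1$. Multiplying gives the bound, which absorbs the negligible terms. □

**Theorem 4.4** (many minima ⇒ thin slab). *Assume (4.1), and fix $0<\theta<1$. For large $k$ there are $\varphi:[n]\to\mathbb R$ and $\tau\in\mathbb R$ such that*

*(a) $|\varphi(S)-\tau|\le1$ whp under $\mathbb P_M$;*

*(b) $\sup_z|\{u\in[n]:|\varphi(u)-z|\le1\}|=o(n)$;*

*(c) $\sup_z\mathbb P(|\varphi(S)-z|\le1)\le k^{-1/2-\theta}$.*

*Proof.* Choose an integer $d$ with $d/(d+3)>\theta$. Put $\delta=1/(d+3)$ and $D=k^\delta$. Choose $\eta>0$ with $d\delta-(d+1)\eta>\theta$, so that in particular $\eta<\delta$.

**Nested sets.** Start with $I_0=[n]$. Given $I_j$, Lemma 4.2 provides $\varphi_j$, $\tau_j$ and a matching $\Pi_j$ in $I_j$. By part (b) of that lemma and the pigeonhole principle, there is $I_{j+1}\subseteq I_j$ with $|I_{j+1}|\ge|I_j|/(3D)$ on which $\varphi_j$ varies by at most $1/D$. Continue up to $I_d$. For $j\le d$,

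$$
|I_j|\ge n/(3D)^j,\qquad p|I_j|\ge D^3/3^d. \tag{4.6}
$$

This justifies each use of Lemma 4.2, and gives the size conditions of Lemma 4.3 below.

**The last function on the larger sets.** Put $\varphi=\varphi_d$. For $j=d,d-1,\dots,0$ we construct a number $g_j\ge1$ and a matching $\Gamma_j$ in $I_j$, with at least $|I_j|/\ell^4$ pairs, whose $\varphi$-gaps are at least $g_j$.

Take $g_d=1$ and $\Gamma_d=\Pi_d$. Given $\Gamma_{j+1}$, let $\gamma_{j+1}\ge g_{j+1}$ be a median of its $\varphi$-gaps, and set

$$
g_j=Dk^{-\eta}\gamma_{j+1}\ \ge\ k^{\delta-\eta}\ \ge\ 2\ell^3 .
$$

We claim that

$$
\text{every interval of length }g_j\text{ contains }\varphi(u)\text{ for only }o(|I_j|)\text{ elements }u\in I_j. \tag{4.7}
$$

Fix an interval, and let $J$ consist of those of its elements $u\in I_j$ that also satisfy $|\varphi_j(u)|\le1$. This omits at most $|I_j|/\ell^3$ elements. If $p|J|<\ell^4$, the claim follows from (4.6).

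Otherwise, note that a swap within $J$ changes each of $\varphi_0(S),\dots,\varphi_j(S)$ by at most $2$, and $\varphi(S)$ by at most $g_j$. Lemma 4.1(b) therefore applies to

$$
E=\big\{S:\ |\varphi_i(S)-\tau_i|\le2\ell^3\ \ (0\le i\le j),\quad|\varphi(S)-\tau_d|\le2g_j\big\}.
$$

To bound $\mathbb P(E)$, apply Lemma 4.3 to the functions $\varphi_0,\dots,\varphi_j,\varphi$. The matchings are $\Pi_0,\dots,\Pi_j$ and the pairs of $\Gamma_{j+1}$ with $\varphi$-gap at least $\gamma_{j+1}$. All matchings after $\Pi_i$ lie in $I_{i+1}$, where $\varphi_i$ varies by at most $1/D$, so the hypotheses hold. We obtain

$$
\frac{\mu|J|}4\le\mathbb P(E)=\tilde O\Big(k^{-1/2}D^{-j-1}\frac{g_j}{\gamma_{j+1}}\Big)=\tilde O\big(k^{-1/2-\eta}D^{-j}\big).
$$

By (4.1) and (4.6), $|J|=\tilde O(k^{-\eta}|I_j|)$. This proves (4.7).

Now sort $I_j$ by $\varphi$, and pair its $i$th element with its $(i+\lceil|I_j|/2\rceil)$th. By (4.7), all these pairs have gaps larger than $g_j$. They form $\Gamma_j$.

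**The probability of the slab.** Apply Lemma 4.3 once more, with all the functions equal to $\varphi$ and with $w_j=k^\eta g_j$. Use $\Gamma_0$ and, for $j\ge1$, the pairs of $\Gamma_j$ with gap at most $\gamma_j$. For $i<j$ we have $\gamma_j\le\gamma_{i+1}=w_i/D$, as required. Every $w_j$ is at least $\ell^3$, so

$$
\sup_z\mathbb P\big(|\varphi(S)-z|\le\ell^3\big)=\tilde O\big(k^{-1/2-d\delta+(d+1)\eta}\big)\le k^{-1/2-\theta}.
$$

Divide $\varphi$ and $\tau_d$ by $\ell^3$. The last bound becomes (c), Lemma 4.2(a) becomes (a), and (4.7) with $j=0$ gives (b). □

## 5 The Sharp Constant

### 5.1 Supports of a Fixed Size

**Theorem 5.1** (number of swap minima). *As $\min\{k,n-k\}\to\infty$,*

$$
N_1(n,k)\sim W(n,k)\sim\frac1{\sqrt{2\pi}\,\sigma(n,k)}\binom nk .
$$

*Proof.* The objectives $(\psi(S)-\tau)^2$ show that $N_1\ge W$. The values of $\psi$ on $k$-sets differ by integers. By Lemma 2.4, for fixed $\beta>0$ some value has probability at least

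$$
\frac{2\Phi(\beta)-1-o(1)}{2\beta\sigma+1}. \tag{5.1}
$$

Letting $\beta\to0$ gives the required lower bound on $W$.

Suppose that the upper bound on $N_1$ fails. Then, for some $\epsilon>0$, there is a sequence of instances with $k\to\infty$, $k\le n/2$ and

$$
\mu\ge\frac{1+\epsilon}{\sqrt{2\pi}\,\sigma}. \tag{5.2}
$$

Since $\sigma^2\le kn^2/12$, assumption (4.1) holds. Take $\varphi$ and $\tau$ from Theorem 4.4 with $\theta=0.9$, and relabel $[n]$ so that $\varphi$ is nondecreasing. Passing to a subsequence, we may assume that $p$ converges.

**Case 1: $p\to0$.** Let $\mathcal A=\{S:\varphi(S)>\tau\}$ and $\alpha_u=\mathbb P(S\in\mathcal A,\ u\in S)$. Since $\sum_u\psi(u)=0$,

$$
\mathbb E[\mathbf 1_{\mathcal A}\psi(S)]=\sum_u\psi(u)\alpha_u=\frac1n\sum_{u<v}(v-u)(\alpha_v-\alpha_u). \tag{5.3}
$$

For $u<v$, the number $\binom nk(\alpha_v-\alpha_u)$ counts the $(k-1)$-sets $R$ avoiding $u$ and $v$ for which $R+v\in\mathcal A$ and $R+u\notin\mathcal A$.

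Consider the sets $R=S-c$, where $S\in M$, $|\varphi(S)-\tau|\le1$ and $c\in S$. They are distinct by (2.1). Such a set is counted whenever $u,v\notin S$, $\varphi(u)<\varphi(c)-1$ and $\varphi(v)>\varphi(c)+1$. By Theorem 4.4(b) and $k=o(n)$, this covers all but $o(n^2)$ of the pairs with $u<c<v$. The sum of $v-u$ over the covered pairs is therefore at least

$$
\tfrac12(c-1)(n-c)(n+1)-o(n^3).
$$

Apply Lemma 4.1(a) to a partition of $[n]$ into an arbitrarily large fixed number of nearly equal intervals. It shows that $\sum_{c\in S}(c-1)(n-c)=(1+o(1))kn^2/6$ whp under $\mathbb P_M$. Hence (5.3) is at least

$$
(1-o(1))\,\mu kn^2/12=(1-o(1))\,\mu\sigma^2 .
$$

By Lemma 2.4, it is at most $(1+o(1))\sigma/\sqrt{2\pi}$. This contradicts (5.2).

**Case 2: $p$ has a positive limit.** The restriction $u,v\notin S$ now loses a constant factor, and we use Lemma 2.1 in place of packing.

Fix a small $\beta>0$. Let $g$ be the $\lceil\beta n\rceil$th smallest of the gaps $\varphi(u+1)-\varphi(u)$. There are at least $\beta n/2$ disjoint pairs with gap at most $g$. From them form $\Omega(\sqrt n)$ disjoint matchings, each with $K=\lceil\sqrt n\rceil$ pairs.

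The relative entropy of $\mathbb P_M$ with respect to the product law is $O(\log n)$. Relative entropy with respect to a product law is superadditive over disjoint sets of coordinates. By Pinsker's inequality, one of the matchings, say $\Pi$, has the following property: on its $2K$ coordinates, $\mathbb P_M$ is within $o(1)$ of the product law in total variation.

Write $\varphi(S)=c(S)+Y(S)$ as in (2.2), where $c(S)$ is the mean of $\varphi$ on the $\Pi$-cube of $S$. Both $Y$ and the dimension of the cube depend only on these $2K$ coordinates. Put

$$
m=2p(1-p)K,\qquad H=\tfrac12\beta g\sqrt m,\qquad\rho=\mathbb P(|c(S)-\tau|\le H+1).
$$

Under $\mathbb P_M$, the cube has dimension $(1+o(1))m$ whp, and

$$
\mathbb P_M(|Y|\le H)\ge2\Phi(\beta)-1-o(1). \tag{5.4}
$$

It suffices to check (5.4) for the product law and for $g>0$. Given the split pairs, $Y$ is a sum of independent symmetric terms bounded by $g/2$, and whp its variance is $V\le(1+o(1))g^2m/4$. The Berry–Esseen theorem gives (5.4) when $V\ge g^2\sqrt m$, and Chebyshev's inequality gives it otherwise.

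If $|\varphi(S)-\tau|\le1$ and $|Y|\le H$, then $|c(S)-\tau|\le H+1$. Apply Lemma 2.1 in each cube with this last property and with dimension $(1+o(1))m$. This gives

$$
\mu\,(2\Phi(\beta)-1)\le(1+o(1))\sqrt{\frac2{\pi m}}\ \rho . \tag{5.5}
$$

We bound $\rho$ twice. The first bound shows that $g$ is not too small. On every cube, at least $3/4$ of the vertices have $|Y|\le g\sqrt K$. By Theorem 4.4(c),

$$
\rho\le\tfrac43\,\mathbb P\big(|\varphi(S)-\tau|\le H+1+g\sqrt K\big)=O\big((1+g\sqrt K)\,n^{-1.4}\big).
$$

Since $\mu\ge n^{-3/2}$, inequality (5.5) yields $g+n^{-1/4}=\Omega(n^{-0.1})$. Thus $g=\Omega(n^{-0.1})$ and $H\to\infty$.

For the second bound, let $U$ consist of the elements $u<n$ that are not covered by $\Pi$ and satisfy $\varphi(u+1)-\varphi(u)\ge g$. Then $|U|\ge(1-2\beta)n$, and all $\varphi$-gaps within $U$ are at least $g$.

Under $\mathbb P$, condition on $S\setminus U$. Then $c(S)$ equals $\varphi(S\cap U)$ plus a constant, and $S\cap U$ is uniform among the subsets of $U$ of a given size. Except with negligible probability, this size is $(1+o(1))p|U|$. By Lemma 2.3,

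$$
\rho\le(1+o(1))\Big(1+\frac{2H+2}g\Big)\frac{(1-2\beta)^{-3/2}}{\sqrt{2\pi}\,\sigma}=(1+o(1))\,\frac{\beta\sqrt m\,(1-2\beta)^{-3/2}}{\sqrt{2\pi}\,\sigma}.
$$

Substituting in (5.5), we get

$$
\limsup\ \sqrt{2\pi}\,\sigma\mu\le\frac{\beta\sqrt{2/\pi}}{2\Phi(\beta)-1}\,(1-2\beta)^{-3/2}.
$$

The right side tends to $1$ as $\beta\to0$, contradicting (5.2). □

### 5.2 All Feasible Supports

**Theorem 5.2** (number of strict CWO points). *Formula (1.1) holds as $s\to\infty$, uniformly in $n>s$. It is asymptotically attained by a convex quadratic whose Hessian has rank one.*

*Proof.* Let $V=\sum_{k\le s}\binom nk$ and $\bar\sigma=\sigma(n,\bar s)$. The assertion is that $N(n,s)\sim V/(\sqrt{2\pi}\bar\sigma)$.

Fix $0<\epsilon<1/2$. The feasible sets with $\big||S|-\bar s\big|>\epsilon\bar s$ form a proportion $e^{-\Omega(\bar s)}$ of all feasible sets. For the small sets, this follows from $\binom nj/\binom n{j+1}\le(j+1)/\bar s$ for $j<\bar s$. Large sets occur only if $s>n/2$. In that case $V\ge2^{n-1}$, and Chernoff's bound applies.

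A strict CWO point is a $1$-minimum among the sets of its size. For $|k-\bar s|\le\epsilon\bar s$, use Theorem 5.1 and $\sigma(n,k)\ge(1-\epsilon)\bar\sigma$. For the other nonzero sizes, use the packing bound $2/n$. Counting the empty set separately,

$$
N(n,s)\le\frac{(1+o(1))V}{(1-\epsilon)\sqrt{2\pi}\,\bar\sigma}+\frac{2V}ne^{-\Omega(\bar s)}+1 .
$$

Since $\bar\sigma=\Theta(n\sqrt{\bar s})$ and $V\ge\binom n2$, the last two terms are $o(V/\bar\sigma)$. Letting $\epsilon\to0$ proves the upper bound.

For the lower bound, choose distinct nonzero integers $a_u$ with $|a_u-\psi(u)|\le1$. Then $|a(S)-\psi(S)|\le n=o(\bar\sigma)$. By Lemma 2.4 and the concentration of $|S|$, the variable $a(S)/\bar\sigma$ is asymptotically standard normal for a uniform feasible set $S$. As in (5.1), some integer $\tau$ equals $a(S)$ for at least $(1-o(1))V/(\sqrt{2\pi}\bar\sigma)$ feasible sets. Every insertion, deletion or swap changes $a(S)$, so all these sets are strict CWO points of $(\mathbf a^T\mathbf x-\tau)^2$. □

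## 6 Illustrations

By Theorem 5.2, the worst-case proportion of strict CWO points has order $1/(n\sqrt s)$. The following examples show that this fails for general smooth objectives, and for the weaker conditions of [2].

**Example 6.1** (smooth objectives). Following the congruence construction of codes (see [5]), let

$$
f(\mathbf x)=1-\cos\frac{2\pi\left(\sum_uux_u-\tau\right)}{n+1}.
$$

Every feasible set whose sum is congruent to $\tau$ modulo $n+1$ is a strict CWO point. For some integer $\tau$, these sets form a proportion at least $1/(n+1)$. Among smooth objectives, the packing bound thus has the correct order.

**Example 6.2** (partial coordinate-wise optimality). For binary variables, the $L$-PCWO test of [2, Definition 4.12] tries only an entering index with the smallest partial derivative. Let

$$
f(\mathbf x)=5x_1^2-4x_1-\sum_{u\ge2}w_ux_u,
$$

with distinct $w_u\in(1,2)$. At any $s$-set not containing $1$, the entering index is $1$, and both the trial swap and the trial deletion strictly increase $f$. All $\binom{n-1}s$ such sets are therefore $L$-PCWO for every $L>0$. By [2, Theorem 4.16], they are also $L$-stationary whenever $L$ is at least the group Lipschitz constant. When $s=o(n)$, they make up a proportion $1-o(1)$ of the feasible set, although the problem has exactly one CWO point.
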